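# The Price of Unknown Mobility in Online Task Offloading for Vehicular Edge Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A vehicle that offloads tasks must learn the computing costs of its neighbours without knowing which neighbours it will meet. We ask how much this ignorance of mobility adds to the regret. Edge nodes have known types, each type has i.i.d. costs in $[0,1]$ with an unknown distribution, and at most $k$ types are in range at a time. On each mobility trace, we compare an online algorithm with the minimax regret of a planner that is given the whole trace. When the nodes in range have equal communication costs and the horizon is at least of order $k^3\ln k$, the best possible ratio is $k^{1/3}$, up to factors logarithmic in $k$ and the horizon. A mostly pessimistic algorithm attains it, whereas trying every new type at once loses a factor of order $k$. For equal communication costs, we also give a formula for the planner's regret on every trace with $S$ types, up to logarithmic factors and an additive $O(S^2)$. For unequal communication costs, the upper bound extends to a weaker benchmark, and the ratio to the exact benchmark is at least of order $\sqrt k/\ln k$.**

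***Index Terms*—Competitive analysis, minimax regret, sleeping bandits, task offloading, vehicular edge computing.**

## I. Introduction

Vehicular edge computing (VEC) lets a vehicle borrow processors from the vehicles around it. The quality of these edge nodes has to be learned by using them, and they enter and leave radio range while the learning is under way.

Centralized schemes collect the state of the network and schedule tasks accordingly [2]. Decentralized schemes treat node selection as a multi-armed bandit problem [3], [4]. Zhang *et al.* [1] observed that nodes with the same type of processor can share one estimate. This turns a mortal bandit problem [5] with unboundedly many arms into one with finitely many types that come and go. They identify the unknown variation of the network as the central difficulty, and give an optimistic online learning (OL) algorithm with sublinear regret.

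Sublinear regret does not measure that difficulty. For bandits with changing availability, optimism is essentially optimal on the least favourable schedule [6], but a given schedule can be far easier. Later work treats arriving arms [7], uses knowledge of lifetimes to reduce exploration [8], or obtains asymptotically optimal regret for i.i.d. action sets [9]. Closest to our question, Gur and Momeni [10] express the minimax regret in terms of the arrival pattern of free observations, and attain it without knowing the pattern. Their set of arms is fixed. To our knowledge, neither the minimax regret of a general availability schedule nor the cost of not knowing it has been determined.

In this letter, we compare the vehicle, trace by trace, with a planner that knows the future mobility but must still learn the costs. Such a planner has a real advantage. Ignoring a newcomer is costly only if the newcomer is good. If it stays nearby and is later learned for free, it sets a standard that subsequent newcomers must beat, so the losses from ignoring them telescope. If it leaves, the losses add up. Only the planner can tell these cases apart in time.

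Suppose that at most $k$ types are in range at once and that their communication costs are equal. We prove the following, up to logarithmic factors.

- An online algorithm with $O(k)$ work per task is within a factor $k^{1/3}$ of the planner on every trace, for any total number of types.
- No online algorithm does better once the horizon exceeds $2k^3\ln(2k)$. The OL algorithm can lose a factor of order $k$.
- With $S$ types in total, the planner's advantage disappears once its regret exceeds $S^2$, and that regret is then given by an explicit formula. The exponent in $S^2$ cannot be lowered.

We also show how far the first result extends to unequal communication costs.

The algorithm combines the rent-or-buy principle of competitive analysis [11] with pessimism as used in offline learning [12]. Its appearance counter is adapted from [1]. The lower bounds use standard changes of measure [13], and other borrowed tools are credited where they occur.

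## II. System Model

### A. VEC System Model

A task vehicle (TaV) offloads one task in each round $t=1,\dots,T$. As in [1], the bit cost of using an edge node of type $i$ is $x_i^t+y_i^t$. The computation cost $x_i^t$ is drawn independently from an unknown distribution $G_i$ on $[0,1]$ with mean $\mu_i$. It is observed only if type $i$ is chosen. The communication cost $y_i^t$ is known before the choice.

Only the cheapest link of each type matters, and we put $y_i^t=\infty$ if no node of type $i$ is in range. The available types form the set
$$\mathcal A^t=\{i:y_i^t<\infty\},\qquad 1\le|\mathcal A^t|\le k,$$
where $k\ge2$. Unlike [1], we do not single out a local processor of known cost. It may be listed as one more type.

The *trace* $y=(y_i^t)$ is arbitrary and fixed in advance. It is *flat* if, in each round, all available types have the same communication cost. A flat trace records only who is in range. A round is *solo* if $|\mathcal A^t|=1$, and *shared* otherwise.

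### B. Problem Formulation

In round $t$ the TaV chooses $a^t\in\mathcal A^t$, possibly at random. An *online algorithm* knows $k$, $T$, its past observations and the trace up to round $t$. A *planner* also knows the rest of the trace. Neither knows $G=(G_i)$, and both aim to minimize the cumulative bit cost.

### C. The Benchmark and the Regret

The gap of type $i$ in round $t$ is
$$\Delta_i^t=\mu_i+y_i^t-\min_j(\mu_j+y_j^t).$$
The worst-case regret of an algorithm on $y$, and the minimax regret of $y$, are
$$R(y)=\sup_G\ \mathbb E\sum_{t=1}^T\Delta_{a^t}^t,\qquad V(y)=\inf_{\text{planners}}R(y). \tag{1}$$
We define the *price of unknown mobility* as
$$\rho(k,T)=\inf_{\text{online}}\ \sup_{y\text{ flat}}\frac{R(y)}{V(y)+1}. \tag{2}$$

For general traces we also use a weaker benchmark. Let $\alpha y$ be obtained by multiplying the finite entries of $y$ by $\alpha$, and set
$$\bar V(y)=\sup_{0\le\alpha\le1}V(\alpha y). \tag{3}$$
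This is the planner's regret under the least favourable uniform speed-up of the links. For flat traces, $\bar V(y)=V(y)$.

Throughout, $\Lambda=4\ln(2kT)$, and $c,C$ denote positive universal constants.

## III. The Online Learning Algorithm

### A. Algorithm Structure

Algorithm 1 keeps the number $L_i$ of times that type $i$ has been chosen, its empirical mean $\hat\mu_i$, and a credit $K_i$. By default it chooses the *incumbent*, whose upper confidence bound on cost is smallest. A type that might be as good as the incumbent is a *contender* and earns credit. It is explored only when its credit is large compared with its number of samples. Credit accrues more slowly in crowded rounds.

**Algorithm 1** Rationed exploration

Initially $L_i=K_i=\hat\mu_i=0$ for all types. In round $t$:

1. For $i\in\mathcal A^t$, set $r_i=\sqrt{\Lambda/\max(L_i,1)}$.
2. Compute $U=\min_{i\in\mathcal A^t}(\hat\mu_i+r_i+y_i^t)$. A minimizer is the incumbent.
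3. Call $i\in\mathcal A^t$ a contender if $\hat\mu_i-2r_i+y_i^t\le U$. Add $|\mathcal A^t|^{-2/3}$ to the credit $K_i$ of every contender.
4. Call a contender *due* if $K_i\ge4(L_i+1)$.
5. If some type is due, choose a due type with the smallest $L_i$. Otherwise choose the incumbent.
6. Observe the computation cost, and update $L_{a^t}$ and $\hat\mu_{a^t}$.

### B. Analysis of the Regret

The algorithm loses by waiting too long to try a good type and by exploring bad ones. We compare both losses directly with the planner's regret. The first lemma concerns waiting.

*Lemma 1:* Fix a trace, means $\mu_i\in[0,1]$, and $0<g\le4\sqrt\Lambda$. Call type $j$ *near-best* in round $t$ if $\Delta_j^t\le g/4$. Let $\mathcal D$ be a set of rounds such that, for each $t\in\mathcal D$:

1. some available type has its gap in $(g,2g]$;
2. every type that is near-best in round $t$ is near-best in at most $128k^{2/3}\Lambda/g^2$ of the rounds $1,\dots,t$.

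Then $g|\mathcal D|\le Ck^{1/3}\Lambda\bar V(y)$.

*Proof:* See Appendix B. ∎

The second lemma limits the number of types that can become due.

*Lemma 2:* Let $n\ge1$, and let $\mathcal F$ be a set of types. Suppose that each $i\in\mathcal F$ has a time by which it has appeared in at most $2n$ solo rounds, and in shared rounds with $\sum_t1/|\mathcal A^t|\ge nk^{-1/3}$. Then $|\mathcal F|\sqrt n\le Ck^{1/3}\Lambda\bar V(y)$.

*Proof:* See Appendix C. ∎

Together they give the upper bound.

*Theorem 1:* On every trace, Algorithm 1 satisfies
$$R(y)\le Ck^{1/3}\Lambda^{5/2}\,\bar V(y)+3. \tag{4}$$
On every flat trace, (4) therefore holds with $V(y)$ in place of $\bar V(y)$.

*Proof:* See Appendix D. ∎

## IV. When Knowledge of Mobility Helps

The power of $k$ in (4) is optimal.

*Theorem 2:* Let $T\ge2k^3\ln(2k)$, and let $M$ be an integer with $(k-1)^{2/3}\le M\le(k-1)^2$. For every online algorithm there is a flat trace with $k$ types on which
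$$R(y)\ge c\,\frac{\sqrt k}{M^{1/4}}\,\big(V(y)+M\big). \tag{5}$$
This remains true if the algorithm sees the trace $\lfloor T/(2k)\rfloor$ rounds ahead.

*Proof:* See Appendix E. ∎

Taking $M=\lceil(k-1)^{2/3}\rceil$ and using Theorem 1, we obtain, for $T\ge2k^3\ln(2k)$,
$$c\,k^{1/3}\le\rho(k,T)\le C\,k^{1/3}\Lambda^{5/2}. \tag{6}$$

The factor in (5) falls to a constant as $M$ approaches $k^2$. The next result shows that the planner's advantage does end there. Given a trace, run the rule that always chooses an available type that it has used least often. Let $\ell_t$ be the number of uses of the type chosen in round $t$, including that round. Define
$$\Gamma(y)=\sum_{t\text{ shared}}\ell_t^{-1/2}. \tag{7}$$
This quantity depends only on the trace and takes $O(kT)$ operations to compute.

*Theorem 3:* Let $y$ be a flat trace in which $S$ types appear. Let $R_{\rm opt}(y)$ be the worst-case regret of the optimistic online rule $a^t\in\arg\min_{i\in\mathcal A^t}(\hat\mu_i-r_i)$. Then
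$$c\,\frac{\Gamma(y)-2S^2}{\Lambda^{11/2}}\le V(y)\le R_{\rm opt}(y)\le8\sqrt\Lambda\,\Gamma(y)+1. \tag{8}$$
In particular, $R_{\rm opt}(y)\le C\Lambda^6\,(V(y)+S^2)$.

*Proof:* See Appendix F. ∎

By Theorem 2 with $S=k$ and $M\approx k^{2-\epsilon}$, no online algorithm satisfies the last bound with $S^{2-\epsilon}$ in place of $S^2$, for any fixed small $\epsilon>0$ and any fixed power of $\Lambda$.

Finally, immediate exploration is polynomially worse than Algorithm 1, and $\bar V$ cannot be replaced by $V$ in (4) for general traces.

*Proposition 1:* Let $T\ge2k^3\ln(2k)$.

(a) There is a flat trace with $V(y)\le3$ on which $R(y)\ge k-1$ for every algorithm that chooses an untried type whenever one is available. The OL algorithm of [1] follows this rule.

(b) For every online algorithm there is a trace, not necessarily flat, on which
$$R(y)\ge c\,\frac{\sqrt k}{\ln(2k)}\,\big(V(y)+1\big).$$

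*Proof:* See Appendix E. ∎

## V. Conclusion

For equal communication costs and $T\ge2k^3\ln(2k)$, not knowing the mobility multiplies the minimax regret by $k^{1/3}$ in the worst case, up to logarithmic factors. Pessimism with rationed exploration attains this price. Once the minimax regret exceeds $S^2$, optimism suffices and (7) gives the regret up to logarithmic factors.

Two questions remain open. We have not shown that (5) is tight between its endpoints. For unequal communication costs and the exact benchmark $V$, we have shown only that the exponent is at least $1/2$.

## Appendix A: Two Testing Facts

Both facts concern Bernoulli costs with means in $[1/4,3/4]$. Two such distributions whose means differ by at most $d$ have Kullback–Leibler divergence at most $6d^2$. We regard the successive costs of each type as drawn in advance.

*Fact 1:* Let $\mu,\mu'$ differ only in coordinate $i$, by at most $d$, and let $nd^2\le1/(128\Lambda)$. Let $\xi\in[0,b]$ be a function of the first $n$ costs of type $i$, the costs of the other types, and the algorithm's randomness. Then
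$$\mathbb E_\mu\xi\le3\,\mathbb E_{\mu'}\xi+be^{-\Lambda}.$$

*Proof:* The log-likelihood ratio of the $n$ costs has mean at most $6nd^2\le1/2$ under $\mu$. Each of its terms lies in an interval of length $8d$. By Hoeffding's inequality, it exceeds $1$ with probability at most $\exp(-1/(128nd^2))\le e^{-\Lambda}$. Outside that event, the likelihood ratio is below $3$. ∎

For the second fact, *charge* the regret of each round both to the chosen type and to the best type, if the latter is unique. The total charge is at most twice the regret.

*Fact 2:* Let the means be drawn independently. Suppose that:

- $\mu_i$ takes a *high* value with probability $1/2$, and a *low* value, at most $d$ smaller, with probability $q\le1/2$;
- given that $\mu_i$ is high, the expected number of choices of $i$ before round $t$ is at most $1/(200d^2)$;
- with probability at least $1/6$, the other means are such that in round $t$ a high $i$ has gap at least $\eta$, while a low $i$ beats every other available type by at least $\eta$.

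Then the expected charge to $i$ in round $t$ is at least $q\eta/24$.

*Proof:* By Markov's inequality, with probability at least $11/12$ over the other means, the conditional expected number of choices is at most $12/(200d^2)$. The divergence between the high and low histories is then below $1/2$. Pinsker's inequality gives
$$\mathbb P_{\rm high}(a^t=i)+\mathbb P_{\rm low}(a^t\ne i)\ge1/2.$$
This and the event in the third assumption hold together with probability at least $1/12$. The conditional expected charge is then at least $q\eta/2$. ∎

We repeatedly use that a planner's regret, averaged over any prior, is at most its worst-case regret.

## Appendix B: Proof of Lemma 1

Put $M=\lfloor128k^{2/3}\Lambda/g^2\rfloor$ and $\alpha=1/(600\Lambda k^{1/3})$. Let $Z_i$ be independent fair bits. Run any planner on the trace $\alpha y$ with Bernoulli means
$$\mu_i'=\tfrac14+\alpha(\mu_i+3gZ_i)\in[1/4,3/4].$$
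The expected cost of type $i$ is then $\frac14+\alpha(\mu_i+y_i^t+3gZ_i)$. Let $\mathcal R$ be the planner's average regret, and let $R_j$ be the regret incurred in rounds where it chooses $j$. The gaps $\Delta$ and the term near-best still refer to the original instance.

For $t\in\mathcal D$, fix a best type $i_t$ and a type $b_t$ with gap in $(g,2g]$. Let $\mathcal D_j$ consist of the rounds of $\mathcal D$ in which $j$ is near-best, so that $|\mathcal D_j|\le M$. For nonempty $\mathcal D_j$, define:

- $X_j$, the number of rounds $t\in\mathcal D_j$ with $Z_{b_t}=0$ in which the planner makes one of its first $2M$ choices of $j$;
- $Y_j$, the indicator that it chooses $j$ more than $2M$ times up to the last round of $\mathcal D_j$.

Set $\xi_j=X_j+|\mathcal D_j|Y_j\le2|\mathcal D_j|$, with $\xi_j=0$ if $\mathcal D_j$ is empty.

Suppose $Z_j=1$. Each choice counted by $X_j$ has regret at least $\alpha g$, by comparison with $b_t$. If $Y_j=1$, assumption 2 shows that more than $M$ choices of $j$ occur in rounds where it is not near-best. Each of these has regret at least $\alpha g/4$, because no type has been raised more than $j$. Hence
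$$\xi_j\le4R_j/(\alpha g)\quad\text{when }Z_j=1.$$

Now fix all bits other than $Z_j$. Since $b_t\ne j$ for $t\in\mathcal D_j$, the variable $\xi_j$ depends on type $j$ only through its first $2M$ costs. Also $2M(3\alpha g)^2\le1/(128\Lambda)$. Fact 1 therefore gives
$$\mathbb E\xi_j\le4\,\mathbb E[\xi_j\mathbf 1\{Z_j=1\}]+|\mathcal D_j|e^{-\Lambda}.$$
We have $\sum_j|\mathcal D_j|\le k|\mathcal D|$ and $ke^{-\Lambda}\le1/8$, so
$$\sum_j\mathbb E\xi_j\le\frac{16\mathcal R}{\alpha g}+\frac{|\mathcal D|}8. \tag{9}$$

For each $t\in\mathcal D$, the event $Z_{i_t}=Z_{b_t}=0$ has probability $1/4$. On this event, the planner either chooses a near-best type or incurs regret at least $\alpha g/4$. The first case occurs in at most $\sum_j\xi_j$ rounds. By (9),
$$\frac{|\mathcal D|}4\le\frac{20\mathcal R}{\alpha g}+\frac{|\mathcal D|}8.$$
The planner was arbitrary, so $g|\mathcal D|\le160V(\alpha y)/\alpha$. ∎

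## Appendix C: Proof of Lemma 2

Run any planner on the flat trace $0y$. Put $h=nk^{-1/3}$, $\eta=1/(100\sqrt n)$ and $J=\lceil\log_2k\rceil$. Give round $t$ the weight $1/|\mathcal A^t|$. For $i\in\mathcal F$, let $\mathcal D_i$ be the shortest initial segment of its shared rounds with total weight at least $h$. Its weight is at most $h+1/2\le2n$.

Fix $j\in\{1,\dots,J\}$ and put $q=2^{-j-1}$. Independently, each Bernoulli mean is high, equal to $1/2+\eta$, with probability $1/2$. It is low, equal to $1/2-\eta$, with probability $q$, and equals $1/2$ otherwise. Let $h_{ij}$ be the weight of the rounds in $\mathcal D_i$ with $2^{j-1}<|\mathcal A^t|\le2^j$. We claim that
$$\mathbb E[\text{total charge to }i]\ge\frac\eta{96}\min(n,h_{ij}). \tag{10}$$

We may assume that the left side is at most $n\eta$. Given that $i$ is high, count its expected choices up to the end of $\mathcal D_i$.

- Solo rounds contribute at most $2n$.
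- Shared rounds in which all other available types are high contribute at most $\sum_{t\in\mathcal D_i}2^{1-|\mathcal A^t|}\le\sum_{t\in\mathcal D_i}1/|\mathcal A^t|\le2n$.
- Every other choice has regret at least $\eta$. Since $i$ is high with probability $1/2$, these contribute at most $2n$.

The total is at most $6n\le1/(200(2\eta)^2)$.

In a round counted by $h_{ij}$, we have $1/4<q|\mathcal A^t|\le1/2$. With probability at least $1/2$, no other available type is low. Given this, a fixed other available type has mean $1/2$ with probability at least $1/3$. Fact 2 applies and gives an expected charge of at least $q\eta/24\ge\eta/(96|\mathcal A^t|)$. This proves (10).

Finally, $\sum_j\min(n,h_{ij})\ge h$. Summing (10) over $i$ and over the $J$ priors gives
$$2J\,V(0y)\ge|\mathcal F|\,\eta h/96,$$
which implies the lemma. ∎

## Appendix D: Proof of Theorem 1

Let $\mathcal E$ be the event that $|\hat\mu_i-\mu_i|\le r_i$ always holds. At most $kT$ types appear, so Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2kT^2e^{-2\Lambda}$. The chosen type is always a contender and thus has gap at most $2+3\sqrt\Lambda$. Hence $\mathcal E^c$ contributes at most $1$ to the regret.

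Work on $\mathcal E$. In a given round, write $c_i=\mu_i+y_i^t$ and $c_*=\min_ic_i$. The definitions give three properties:

- $c_*\le U\le c_j+2r_j$ for every available $j$;
- the incumbent has $c_i\le U$, and every contender has $c_i\le U+3r_i$;
- every $j$ with $\Delta_j^t\le r_j$ is a contender.

Consider the rounds in which the chosen type $a$ has gap $\Delta>0$. Call such a round an *exploration round* if $a$ is due and $\Delta\le24r_a$. Call it a *waiting round* otherwise.

*Waiting rounds.* For each integer power $g$ of two, let $\mathcal D_g$ be the set of waiting rounds with $g<\Delta\le2g$. In such a round, either $a$ is the incumbent and no type is due, or $a$ is due and $3r_a<g/4$. In both cases $U>c_*+3g/4$.

Let $j$ be near-best in this round. Then $2r_j\ge U-c_j>g/2$, so $r_j>g/4$. In particular, $g<4\sqrt\Lambda$. Type $j$ is not due: otherwise $a$ would be due with $r_a<r_j$, hence $L_a>L_j$, contrary to step 5. Therefore
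$$K_j<4(L_j+1)\le8\max(L_j,1)<128\Lambda/g^2.$$

Since $r_j$ never increases, $j$ has been a contender in every round so far in which it was near-best. Each of these rounds added at least $k^{-2/3}$ to $K_j$. Thus $\mathcal D_g$ satisfies assumption 2 of Lemma 1, and type $a$ verifies assumption 1.

The regret in $\mathcal D_g$ is consequently at most $2g|\mathcal D_g|\le Ck^{1/3}\Lambda\bar V(y)$. There are $O(\Lambda)$ values of $g$ in $[1/T,4\sqrt\Lambda]$. All smaller values together contribute at most $2$.

*Exploration rounds.* For $n=1,2,4,\dots$, consider the exploration rounds with $n\le L_a+1<2n$. Let $\mathcal F_n$ be the set of types chosen in them.

In such a round, $K_a\ge4n$. Type $a$ has appeared in fewer than $2n$ solo rounds, because it was chosen in each of them. Its shared rounds therefore satisfy $\sum_t|\mathcal A^t|^{-2/3}\ge2n$, and hence $\sum_t1/|\mathcal A^t|\ge nk^{-1/3}$. So Lemma 2 applies to $\mathcal F_n$.

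Each type is chosen in at most $n$ of these rounds, with regret at most $24\sqrt{2\Lambda/n}$ each time. Their total regret is at most
$$34\sqrt\Lambda\,|\mathcal F_n|\sqrt n\le Ck^{1/3}\Lambda^{3/2}\bar V(y).$$
Summing over the $O(\Lambda)$ values of $n$ completes the proof. ∎

## Appendix E: Proofs of Theorem 2 and Proposition 1

*The traces.* Put $N=k-1$ and $B=\lfloor T/(2k)\rfloor\ge N^2\ln(2k)$. The types are $0,\dots,N$. Type $0$ is *persistent*, and each other type is either persistent or *transient*. Let $\mathcal H_i$ be the set of persistent types smaller than $i$.

The trace starts with $B$ solo rounds of type $0$. For $i=1,\dots,N$, stage $i$ consists of $M$ shared rounds with available set $\mathcal H_i\cup\{i\}$, followed by $B$ solo rounds of $i$. For $M\le k^2$ this uses at most $T$ rounds, and we fill the rest with solo rounds. Until the shared rounds of stage $i$ have ended, the trace does not reveal whether $i$ is transient, even with a look-ahead of $B$ rounds.

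*The planner.* Let $\tilde\mu_j$ be the average of the $B$ solo observations of $j$, and put $\varepsilon=\max_j|\tilde\mu_j-\mu_j|$. The sub-Gaussian maximal inequality gives
$$\mathbb E\varepsilon\le\sqrt{\ln(2k)/(2B)}\le1/N.$$
Let $m_i=\min_{j\in\mathcal H_i}\mu_j$, and let $b_i$ minimize $\tilde\mu_j$ over $\mathcal H_i$. Then $\mu_{b_i}\le m_i+2\varepsilon$.

If $i$ is persistent, the planner chooses $b_i$ in all shared rounds of stage $i$. Its regret there is at most $M(m_i-m_{i+1}+2\varepsilon)$.

If $i$ is transient, it runs a two-armed bandit algorithm on $\{b_i,i\}$. By [14], there is such an algorithm with regret at most $C\sqrt M$ over $M$ rounds for all distributions on $[0,1]$. Using $b_i$ instead of the best type in $\mathcal H_i$ adds at most $2M\varepsilon$.

The differences $m_i-m_{i+1}$ sum to at most $1$. With $s$ transient types, we obtain
$$V(y)\le3M+Cs\sqrt M. \tag{11}$$

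*Proof of Theorem 2.* Make each type $i\ge1$ transient independently with probability $q=\sqrt M/(2N)\le1/2$. By (11), $\mathbb E[V(y)+M]\le CM$.

Put $w=qM\ge1/2$ and $\delta=1/(8\sqrt w)<1/4$. Use Bernoulli costs with $\mu_0=1/2$. For $i\ge1$, let $\mu_i=1/2+\delta$ if $i$ is persistent, and $\mu_i=1/2-\delta$ if it is transient.

Fix an online algorithm and a stage $i$, and condition on the status of the earlier types. If a persistent $i$ is chosen at least $w$ times in expectation during the shared rounds, the stage has expected regret at least $w\delta/2$.

Otherwise, the divergence between the histories under the two statuses is at most $6(2\delta)^2w<1/2$. In each shared round, Pinsker's inequality gives
$$\mathbb P_{\rm persistent}(a^t=i)+\mathbb P_{\rm transient}(a^t\ne i)\ge1/2.$$
The stage then has expected regret at least $qM\delta/2=w\delta/2$.

Hence $\mathbb ER(y)\ge N\sqrt w/16\ge c\sqrt k\,M^{3/4}$. Comparing this with $\mathbb E[V(y)+M]$ shows that some trace satisfies (5). ∎

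*Proof of Proposition 1(a).* Take $M=1$ and no transient types, so that $V(y)\le3$ by (11). If $\mu_0=0$ and all other means are $1$, trying each newcomer costs $N$ in total. ∎

*Proof of Proposition 1(b).* Take $M=\lceil\sqrt N\ln(2k)\rceil\ge2$, and make each type $i\ge1$ transient independently with probability $q=1/M$. In the $u$th shared round of stage $i$, give type $i$ the communication cost
$$z_u=\frac{\ln u}{2\ln M}\in[0,1/2].$$
All other finite communication costs are zero.

For the online algorithm, use deterministic computation costs: $3/4$ for type $0$, $1$ for the other persistent types, and $0$ for transient types. Given the earlier statuses, the probability $p$ of trying $i$ during the shared rounds of stage $i$ does not depend on the status of $i$. The stage costs at least
$$(1-q)p/4+q(1-p)M/4\ge1/8.$$
Hence $\mathbb ER(y)\ge N/8$.

The planner treats persistent types as before, with the same bound. For a transient $i$, put $\lambda=\ln(2M)$. The planner chooses $i$ until the first $u\ge2$ at which
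$$\hat\mu_i-\sqrt{\lambda/(u-1)}+z_u>\tilde\mu_{b_i},$$
and chooses $b_i$ from then on. Put $\phi_u=\mu_i+z_u-\tilde\mu_{b_i}$. Up to an additive $2\varepsilon$, the regret in round $u$ is at most $(\phi_u)_+$ if $i$ is chosen, and at most $(-\phi_u)_+$ otherwise.

With probability at least $1-1/(2M)$, the error of $\hat\mu_i$ is always at most $\sqrt{\lambda/(u-1)}$. The complement contributes at most $1$ to the regret. On this event the planner switches only when $\phi_u>0$. Since $\phi_u$ increases, the terms $(-\phi_u)_+$ vanish after the switch.

Let $v$ be the last round in which $i$ is chosen. Then $\phi_v\le3\sqrt{\lambda/v}$, and for $u\le v$,
$$\phi_u\le\phi_v-\frac{v-u}{2v\ln M}.$$
It follows that
$$\sum_{u\le v}(\phi_u)_+\le(\phi_v)_++2v(\phi_v)_+^2\ln M\le C\lambda^2.$$
Thus $\mathbb EV(y)\le3M+C(N/M)\lambda^2\le C\sqrt k\ln(2k)$. Comparing expectations proves the claim. ∎

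## Appendix F: Proof of Theorem 3

Assume $S\ge2$. Let $\Gamma_u$ be the number of shared rounds with $\ell_t\le u$, so that
$$\Gamma(y)=\frac12\int_0^\infty\Gamma_u\,u^{-3/2}\,du. \tag{12}$$

*Upper bound.* Let $\Gamma'_n$ be the number of shared rounds in which the optimistic rule chooses a type $a$ with $L_a+1\le n$. At most $\Gamma_{2n}$ of these rounds have $\ell_t\le2n$.

In each of the others, the least-used rule has already used $a$ at least $2n$ times, fewer than $n$ of them in solo rounds. So $a$ accounts for at least $n$ rounds of $\Gamma_{2n}$ and for at most $n$ rounds of $\Gamma'_n$. Hence $\Gamma'_n\le2\Gamma_{2n}$, and (12) gives
$$\sum_{t\text{ shared}}(L_{a^t}+1)^{-1/2}\le2\sqrt2\,\Gamma(y).$$
On the event $\mathcal E$ of Appendix D, each chosen type has gap at most $2r_a\le2\sqrt{2\Lambda/(L_a+1)}$. This proves the last inequality in (8).

*Lower bound.* Put $J=\lceil\log_2S\rceil+1=O(\Lambda)$. We show that
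$$\Gamma_n/\sqrt n\le CJ^{9/2}\,V(y)\quad\text{for every integer }n\ge S^2. \tag{13}$$
Rounds with $\ell_t\le S^2$ contribute at most $2S^2$ to $\Gamma(y)$. Summing (13) over $O(\Lambda)$ dyadic values of $n$ then proves the first inequality in (8).

Fix $n$ with $\Gamma_n>0$. Call a type *fresh* until the least-used rule has used it $n$ times, and *spent* afterwards. Exactly $\Gamma_n$ shared rounds contain a fresh type. Number the types $0,\dots,S-1$ in the order in which they become spent, with never-spent types last.

The difficulty is that a spent type, already known to be good, can make fresh types irrelevant. We avoid this by letting the means decrease along the numbering, in blocks of a suitable size.

*Step 1: Choosing the blocks.* For $0\le j<J$, a *$j$-block* consists of the types with a common value of $\lfloor i/2^j\rfloor$. Join each shared round to its fresh available types. The *height* of the edge $(t,i)$ is the largest $j<J$ such that the $j$-block of $i$ contains no spent type of $\mathcal A^t$. This dyadic classification of edges follows Valiant [15].

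An *assignment* maps a set of rounds to adjacent types, with at most $n$ rounds per type. By König's theorem, the largest size of an assignment equals the smallest weight of a vertex cover, where rounds weigh $1$ and types weigh $n$. The least-used rule gives an assignment of size $\Gamma_n$.

Process the heights in decreasing order. If the remaining edges of height $j$ admit an assignment of size at least $\Gamma_n/J$, stop. Otherwise delete the vertices of a cover of these edges with weight below $\Gamma_n/J$. The process must stop, since otherwise the whole graph would have a cover of weight below $\Gamma_n$.

Let $\mathcal B$ be the set of remaining types, and let $t\mapsto i_t$ be the assignment found at height $j$. No type of $\mathcal A^t\cap\mathcal B$ lies in a later $j$-block than $i_t$, because its edge would have greater height.

For each assigned round, let $j_t\in[j,J-1]$ be the largest index such that the $j_t$-block of $i_t$ contains no spent type of $\mathcal A^t\cap\mathcal B$. Some value $j^*$ is shared by a set $\mathcal D$ of at least $\Gamma_n/J^2$ rounds. From now on, blocks are $j^*$-blocks.

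For $t\in\mathcal D$, let $\mathcal C_t$ be the part of $\mathcal A^t\cap\mathcal B$ in the block of $i_t$. Its types are fresh, and no type of $\mathcal A^t\cap\mathcal B$ lies in a later block. Each $i\in\mathcal C_t$ has a *rival*, defined as follows. If $j^*<J-1$, maximality of $j_t$ supplies a type of $\mathcal A^t\cap\mathcal B$ in the preceding block. If $j^*=J-1$, there is only one block, and we take any other available type.

*Step 2: Spreading the rounds over types.* We use proportional allocation, as in [16]. For $w\in[0,1]^{\mathcal B}$, write $w(\mathcal C_t)=\sum_{i\in\mathcal C_t}w_i$, and define the loads
$$\lambda_i=\sum_{t\in\mathcal D:\ i\in\mathcal C_t}\frac{w_i}{1+w(\mathcal C_t)}.$$
Choose $w$ to maximize $\sum_iw_i$ subject to $\lambda_i\le n$ for all $i$. Increasing $w_i$ raises no load other than $\lambda_i$. Hence every type has $w_i=1$ or $\lambda_i=n$.

Each round with $w_{i_t}=1$ contributes at least $1/2$ to $\sum_i\lambda_i$. The other rounds are assigned to types of load $n$, so there are at most $\sum_i\lambda_i$ of them. Therefore $\sum_i\lambda_i\ge|\mathcal D|/3$.

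Divide $\mathcal D$ into $J$ classes according to $2^s\le1+w(\mathcal C_t)<2^{s+1}$. Keep the class that carries the most load, and let $\lambda_i'$ be the load of $i$ from that class. Then
$$\lambda_i'\le n,\qquad\sum_i\lambda_i'\ge\Gamma_n/(3J^3). \tag{14}$$
Put $q_i=2^{-s-2}w_i\le1/4$. In every kept round,
$$\sum_{i\in\mathcal C_t}q_i\le\frac12,\qquad q_i\ge\frac{w_i}{4(1+w(\mathcal C_t))}. \tag{15}$$

*Step 3: The prior.* Put $\eta=1/(250\sqrt{J^3n})$. Types outside $\mathcal B$ have mean $1/2$. For $i\in\mathcal B$, let
$$\beta_i=\tfrac12-2\eta\lfloor i/2^{j^*}\rfloor.$$
Independently, $\mu_i$ is high, equal to $\beta_i+3\eta$, with probability $1/2$. It is low, equal to $\beta_i-\eta$, with probability $q_i$, and equals $\beta_i$ otherwise. Since $n\ge S^2$, all means lie in $[1/4,3/4]$. The costs are Bernoulli.

Fix a kept round $t$ and $i\in\mathcal C_t$. By (15), with probability at least $1/2$ no other type of $\mathcal C_t$ is low. Given this, the rival of $i$ is not high with probability at least $1/3$. On these events, all other available types have means at least $\beta_i$, and the rival has mean at most $\beta_i+2\eta$. This verifies the third assumption of Fact 2.

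Now fix any planner. In shared rounds, it chooses fresh types at most $\Gamma_n$ times in total. Let $e_i$ be the expected number of these choices that go to $i$, given that $i$ is high. Then $\sum_ie_i\le2\Gamma_n$. By (14), the types with $e_i>12J^3n$ carry total load at most $\Gamma_n/(6J^3)$, and the other types carry at least that much.

A type has at most $n$ solo rounds while it is fresh. So each of the other types, given that it is high, is chosen while fresh at most
$$13J^3n\le\frac1{200(4\eta)^2}$$
times in expectation. Fact 2 and (15) show that its expected charge is at least $\eta\lambda_i'/96$. Hence
$$2V(y)\ge\frac\eta{96}\cdot\frac{\Gamma_n}{6J^3},$$
which is (13). ∎
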